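# A SHORT PROOF OF THE PRECISION THRESHOLD FOR SHARED EVALUATION CACHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $M$ candidate models and one reference have been scored on $h$ common examples, and that every candidate–reference difference must now be estimated with mean squared error at most $d$. Anonymous (2026) proved that the necessary fresh work is bounded, of order $\sqrt M$, or of order $M$ according as $d$ lies above, at, or below $d_0(h)=1/[4(\sqrt h+1)^2]$, and found the sharp constants and the transition window. We give a short, self-contained proof of these results, for fully adaptive acquisition and arbitrary estimators. One weighted Cauchy–Schwarz inequality, exact when no fresh data are taken, supplies every lower bound. It reduces the problem to a two-variable minimization with a closed-form value $G$. For all $h$, $M$ and $d$, the optimal work lies between $h(G-1)$ and $(h+2\sqrt h+2)G+2$, and each regime follows by substitution.

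## 1 INTRODUCTION

A table of per-example model scores is often needed again for a more precise comparison. When many candidates are compared with one reference, a new reference score helps every comparison, while a new candidate score helps only one. Anonymous (2026), called the source paper below, determined the precision at which sampling the reference alone stops being enough, and how the cost grows beyond that point.

The difficult direction is the lower bound. It must reproduce the cache risk $d_0(h)$ exactly, because for fixed $h$ any loss in this constant moves the threshold. It must also give the right leading order for a reference that is sampled far more than $h$ times. The source paper meets the first requirement by telescoping one-step decreases of the posterior variance, and the second by a separate moment inequality. It then matches these bounds regime by regime. We ask:

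> *can a single inequality cover both a barely refreshed candidate and a heavily sampled reference?*

It can. Under the source paper's prior, a coordinate that receives an adaptively chosen number $x$ of fresh observations has expected posterior variance at least
$$d_0(h)\,\frac{h}{h+\mathbb E x}.$$
The error of the source paper's estimator has an upper bound of the same shape. The two sides can therefore be matched once, before any limit is taken.

### 1.1 Overview of the Results

**One finite bound for the whole transition.** Theorems 1 and 2 restate the source paper's main result and its sharp form. We deduce both from Theorem 3, an explicit two-sided bound with no asymptotic hypothesis. Section 3 contains the entire proof. Its only tools are Bayes' rule, the first two moments of a beta distribution, and the Cauchy–Schwarz inequality.

**What the proof removes.** The prior and the sampling scheme come from the source paper. The simplification is in their analysis.

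| Task | Source paper, Appendix C | This paper |
|---|---|---|
| Candidate lower bound | Predictable variance decrements, telescoping, concave interpolation, integral comparison | Inequality (8) |
| Reference lower bound | Conditional Jensen, Cauchy–Schwarz, limit of a beta-function ratio | Inequality (8) |
| Reference-only floor | A second prior and a simulation argument | Inequality (8) |
| Upper bounds | Budgets tuned for each regime, derivative estimates | One rounding of a minimizer |
| Transition window | Localization of minimizers, uniform convergence | Substitution in formula (3) |

**Layouts and graphs.** The same inequality yields the source paper's layout-wise critical law. It also replaces the van Trees argument for general comparison graphs and improves a constant there from $\pi$ to $\sqrt2$ (Section 4).

**Related work.** Appendix A discusses earlier work and the origin of each ingredient.

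## 2 PRELIMINARIES

We use the source paper's model. Let $h,M\ge1$ be integers. Coordinate $0$ is the reference and coordinates $1,\dots,M$ are the candidates. Rows $Y_1,Y_2,\dots$ are i.i.d. from an unknown law $P$ on $[0,1]^{M+1}$ with mean $\mu$. Coordinates within a row may be arbitrarily dependent. The first $h$ rows form the cache and are fully visible at no cost.

A *procedure* chooses which coordinates of each later row to reveal, before seeing that row. It may use all earlier observations and an independent random seed. It stops adaptively within some finite cap on the number of rows, and reports arbitrary estimates $\widehat\theta_i$ of $\theta_i=\mu_i-\mu_0$. Its *risk* is
$$\sup_P\ \max_{1\le i\le M}\ \mathbb E_P(\widehat\theta_i-\theta_i)^2,$$
where the expectation covers the cache, the fresh rows and the seed.

Let $x_i$ count the fresh observations of coordinate $i$. A procedure has *hard reserve* $w$ if $\sum_i x_i\le w$ on every run. Write $W^\star_{h,M}(d)$ for the infimum of the hard reserves of procedures with risk at most $d$.

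A procedure is *precommitted* if its list of requests, called its layout, depends only on the seed. Restricting to such procedures defines $W^{\rm pre}_{h,M}(d)\ge W^\star_{h,M}(d)$. Let $\mathcal R_{\rm ref}(h,r)$ be the infimum risk among procedures with hard reserve $r$ that take fresh observations only of the reference. Throughout,
$$\bar h=(\sqrt h+1)^2,\qquad d_0=d_0(h)=\frac1{4\bar h},\qquad y=\frac d{d_0}.$$

## 3 THE PRECISION TRANSITION FROM ONE INEQUALITY

We first state the two theorems to be proved, with their original numbering.

**Theorem 1** (Anonymous, 2026)**.** *Fix $h\ge1$ and $d\in(0,1)$, and let $W$ be either $W^\star_{h,M}(d)$ or $W^{\rm pre}_{h,M}(d)$. As $M\to\infty$,*
$$W=\begin{cases}O_{h,d}(1),&d>d_0,\\ \Theta_h(\sqrt M),&d=d_0,\\ \Theta_{h,d}(M),&d<d_0.\end{cases}$$
*Moreover, $\inf_r\mathcal R_{\rm ref}(h,r)=d_0$, and $\mathcal R_{\rm ref}(h,r)>d_0$ for every finite $r$.*

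**Theorem 2** (Anonymous, 2026)**.** *Let $W$ be either optimum, and let $h,M\to\infty$ with no relation between their rates. If $dh\to\rho\in(0,1/4)$, then*
$$\frac{W}{Mh}\to\frac1{4\rho}-1.\tag{1}$$
*If $h\sqrt M\,(d-d_0)\to t\in\mathbb R$, then*
$$\frac{W}{h\sqrt M}\to\Psi(t)=\begin{cases}2-4t,&t\le1/4,\\ 1/(4t),&t\ge1/4.\end{cases}\tag{2}$$
*In particular, $W=(2+o(1))h\sqrt M$ at $d=d_0$.*

Both follow from a finite statement. Define
$$G_M(y)=\begin{cases}\dfrac{(1+\sqrt M)^2}{y}-M,&0<y\le1+M^{-1/2},\\[2mm] \dfrac1{y-1},&y\ge1+M^{-1/2}.\end{cases}\tag{3}$$

**Theorem 3.** *For all integers $h,M\ge1$ and all $d>0$,*
$$h\,\big(G_M(y)-1\big)\ \le\ W^\star_{h,M}(d)\ \le\ W^{\rm pre}_{h,M}(d)\ \le\ (\bar h+1)\,G_M(y)+2.\tag{4}$$

### 3.1 Attainment

**Lemma 1.** *For integers $r\ge1$ and $s\ge0$, some precommitted procedure takes $r$ fresh reference scores and $s$ fresh candidate scores on every run, and has risk at most*
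$$d_0\left(\frac{\bar h}{r}+\frac{\bar h+1}{\bar h+1+s/M}\right).$$

*Proof.* Give each candidate $\lfloor s/M\rfloor$ fresh scores, and give one more to each member of a uniformly random set of $s-M\lfloor s/M\rfloor$ candidates. Take every fresh score, including the $r$ reference scores, from a row of its own. The fresh count $J$ of a fixed candidate $i$ satisfies $\mathbb EJ=s/M$ and $J\le1+s/M$.

Let $\bar Y_i$ be the mean of this candidate's $n=h+J$ scores, and put
$$\widehat\mu_i=\frac{\sqrt n\,\bar Y_i+1/2}{\sqrt n+1}.$$
Adding variance and squared bias gives
$$\mathbb E_P\big[(\widehat\mu_i-\mu_i)^2\mid J\big]=\frac{\mathbb E_P(Y_{1,i}-1/2)^2}{(\sqrt n+1)^2}\le\frac1{4(\bar h+J)}=d_0\Big(1-\frac J{\bar h+J}\Big),\tag{5}$$
since $|Y_{1,i}-1/2|\le1/2$ and $(\sqrt n+1)^2\ge\bar h+J$. Increase the last denominator to $\bar h+1+s/M$ and average over $J$. This gives the second term of the claimed bound.

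Let $\widehat\mu_0$ be the mean of the $r$ fresh reference scores, and report $\widehat\mu_i-\widehat\mu_0$. Given the layout, $\widehat\mu_0$ is unbiased and independent of $\widehat\mu_i$. It therefore adds only its variance, which is at most $1/(4r)=d_0\bar h/r$. ∎

### 3.2 Necessity

For $a>0$, draw $p_0,\dots,p_M$ independently from $\mathrm{Beta}(a/2,a/2)$. Given $p$, let all scores be independent, with $Y_{t,i}\sim\mathrm{Bernoulli}(p_i)$. In this subsection $\mathbb E$ also averages over this prior, and $\bar x_i=\mathbb Ex_i$.

**Lemma 2.** *Take $a=\sqrt h$. Every procedure with risk at most $d$ satisfies*
$$d\ \ge\ d_0\left(\frac h{h+\bar x_0}+\frac h{h+\bar x_i}\right),\qquad i=1,\dots,M.$$

*Proof.* Let the transcript $T$ consist of the seed, the cache, and all requests and answers. Once the seed is fixed, each request and the decision to stop are functions of earlier observations. A transcript consistent with the procedure thus occurs exactly when the score table has the recorded values at the recorded positions. Its likelihood is
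$$\prod_i p_i^{k_i}(1-p_i)^{h+x_i-k_i},$$
where $k_i$ counts the ones observed at coordinate $i$. By Bayes' rule, the $p_i$ are independent given $T$, and $p_i$ has a beta law whose parameters sum to $n_i=a+h+x_i$.

Put $V_i=\operatorname{Var}(p_i\mid T)$. The risk dominates the prior average of the squared error, so
$$d\ \ge\ \mathbb E\operatorname{Var}(p_i-p_0\mid T)=\mathbb EV_i+\mathbb EV_0.\tag{6}$$

A $\mathrm{Beta}(\alpha,\beta)$ variable $p$ with $n=\alpha+\beta$ has $n\operatorname{Var}p=\alpha\beta/[n(n+1)]=\mathbb E[p(1-p)]$. Hence, for every coordinate $i$, including the reference,
$$Q_i:=n_iV_i=\mathbb E[p_i(1-p_i)\mid T]\le\frac14,\qquad \mathbb EQ_i=\frac\lambda4,\quad\text{where }\lambda=\frac a{a+1}.\tag{7}$$
Since $Q_i^2=V_i\cdot n_iQ_i$, the Cauchy–Schwarz inequality gives
$$\frac{\lambda^2}{16}=(\mathbb EQ_i)^2\ \le\ \mathbb EV_i\cdot\mathbb E\big[(a+h)Q_i+x_iQ_i\big]\ \le\ \mathbb EV_i\cdot\frac{\lambda(a+h)+\bar x_i}{4}.\tag{8}$$
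So far $a$ was arbitrary. For $a=\sqrt h$ we have $\lambda(a+h)=h$ and $\lambda^2/4=hd_0$. Then (8) reads $\mathbb EV_i\ge d_0h/(h+\bar x_i)$, and (6) completes the proof. ∎

In (8), the crude bound $Q_i\le1/4$ touches only the fresh count, while the cache term is evaluated exactly. Both inequalities in (8) are therefore equalities when $x_i\equiv0$. This is why the argument locates the exact threshold.

### 3.3 The allocation problem

*Proof of Theorem 3.* We first check that
$$G_M(y)=\min\Big\{u+Mv:\ u>0,\ v\ge0,\ \frac1u+\frac1{1+v}\le y\Big\}.\tag{9}$$

Suppose $y\le1+M^{-1/2}$. By Cauchy–Schwarz, every feasible pair has $y\,[u+M(1+v)]\ge(1+\sqrt M)^2$. Equality holds at the feasible pair $u=(1+\sqrt M)/y$, $v=u/\sqrt M-1$.

Suppose instead $\varepsilon:=y-1\ge M^{-1/2}$. Feasibility implies $1/u\le\varepsilon+v$, so
$$u\ \ge\ \frac1{\varepsilon+v}\ \ge\ \frac1\varepsilon-\frac v{\varepsilon^2}\ \ge\ \frac1\varepsilon-Mv.$$
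Equality holds at the feasible pair $(1/\varepsilon,0)$. This proves (9).

For the upper bound in (4), take a minimizer $(u,v)$ and apply Lemma 1 with $r=\lceil\bar hu\rceil$ and $s=\lceil(\bar h+1)Mv\rceil$. The risk is at most $d_0[1/u+1/(1+v)]\le d$, and the work is $r+s\le(\bar h+1)G_M(y)+2$.

For the lower bound, take any procedure with risk at most $d$ and hard reserve $w$. By Lemma 2, the pair $u=1+\bar x_0/h$, $v=\min_{i\ge1}\bar x_i/h$ is feasible in (9). Hence
$$w\ \ge\ \sum_i\bar x_i\ \ge\ h(u-1+Mv)\ \ge\ h\,(G_M(y)-1).\qquad∎$$

### 3.4 The three regimes and the window

*Proof of Theorem 1.* Here $h$ and $y$ are fixed. Formula (3) gives:

- $G_M(y)=1/(y-1)$ for all large $M$, if $y>1$;
- $G_M(1)=2\sqrt M+1$;
- $G_M(y)\sim(1/y-1)M$, if $y<1$.

The three orders follow from (4). For reference-only acquisition, use Lemma 2 with $\bar x_i=0$ and $\bar x_0\le r$, and Lemma 1 with $s=0$:
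$$d_0+\frac{d_0h}{h+r}\ \le\ \mathcal R_{\rm ref}(h,r)\ \le\ d_0+\frac1{4r}.$$
The left inequality holds for all $r\ge0$ and the right for all integers $r\ge1$. Together they prove the last assertion. ∎

*Proof of Theorem 2.* Since $(\bar h+1)/h\to1$, the bound (4) gives $W\sim hG_M(y)$ whenever $G_M(y)\to\infty$.

If $dh\to\rho\in(0,1/4)$, then $y=4\bar hd\to4\rho<1$. Thus $G_M(y)/M\to1/(4\rho)-1>0$, which proves (1).

If $h\sqrt M(d-d_0)\to t$, then $\tau:=\sqrt M(y-1)=4\bar h\sqrt M(d-d_0)\to4t$, and $y\to1$. Formula (3) becomes
$$\frac{G_M(y)}{\sqrt M}=\begin{cases}(2-\tau+M^{-1/2})/y,&\tau\le1,\\ 1/\tau,&\tau\ge1.\end{cases}$$
This tends to $\Psi(t)>0$, including at $t=1/4$, where both branches tend to $1$. This proves (2). ∎

## 4 CERTIFIED LAYOUTS AND GENERAL COMPARISON GRAPHS

The proof of the main theorems is complete. We record two further uses of (8), with proofs in Appendix B.

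The source paper's *layout-wise* contract requires a precommitted procedure to meet the target conditionally on each layout in its support. Let $W^{\rm lay}_{h,M}(d)$ be the resulting optimum, and put $\Phi(\eta)=\min_{k\in\mathbb Z_{\ge1}}(\eta k+1/k)$.

**Corollary 1.** *For all $h,M\ge1$, with $L=h^2\Phi(M/h^2)$,*
$$L\ \le\ W^{\rm lay}_{h,M}(d_0)\ \le\ (\bar h/h)^2L+\bar h+1.$$

The function $\Phi$ is concave, hence continuous on $(0,\infty)$. Also $\max\{M,2h\sqrt M\}\le L\le M+2h\sqrt M$, where the upper bound uses $k=\lceil h/\sqrt M\rceil$. Thus $W^{\rm lay}_{h,M}(d_0)\sim L$ as $h,M\to\infty$, which contains the three joint limits in the source paper's Theorem 3.

Next, let the requested differences be the edges of any finite graph with at least one edge. Let a fresh score of coordinate $i$ cost $c_i>0$, and let $\mathcal W(d)$ be the optimal adaptive hard reserve at these prices. With sums over nonisolated vertices, put
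$$C=\sum_ic_i,\qquad A=\min\Big\{\sum_ic_iz_i:\ z_i>0,\ z_i^{-1}+z_j^{-1}\le4\text{ on every edge }ij\Big\}.$$

**Corollary 2.** *For $0<d\le A/(2C)$,*
$$\big(\sqrt{A/d}-\sqrt{2C}\big)^2-hC\ \le\ \mathcal W(d)\ \le\ A/d+C.$$

Since $A\ge C/4$, it follows that $\mathcal W(d)\sim A/d$ when $dh\to0$. The source paper's Theorem 5 has the same upper bound. Its lower bound has $\pi\sqrt C$ in place of $\sqrt{2C}$ and holds for $d<A/(\pi^2C)$.

## 5 CONCLUSION

The finite-cache transition reduces to the two-variable problem (9). Its constraint is necessary when counts are measured in units of $h$, and sufficient when they are measured in units of $h+2\sqrt h+2$. The threshold, the $\sqrt M$ law, the constant $2$ and the window profile are all read from the explicit value (3).

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

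## REPRODUCIBILITY STATEMENT

Section 3 proves Theorems 1–3 and Appendix B proves the corollaries. No step relies on numerical computation or assumes a result of the source paper.

# Appendix

## A RELATED WORK

**The finite-cache transition.** The model and Theorems 1 and 2 are due to Anonymous (2026), whose proof is the only earlier one known to us. From that paper we take the product beta prior, the posterior factorization, the identity in (7), the count lottery and the independent reference block. The contributions here are the use of (8) for all coordinates at once, the matching estimate in Lemma 1, and the resulting finite bounds.

The closest step in the source paper is its reference bound. In our notation, it applies Cauchy–Schwarz as $(\mathbb E\sqrt{Q_0})^2\le\mathbb EV_0\,\mathbb En_0$ and obtains
$$\mathbb EV_0\ge\frac{\kappa_h^2}{h+\sqrt h+\bar x_0},\qquad\kappa_h=\mathbb E\sqrt{p_0(1-p_0)}.$$
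At $\bar x_0=0$ the right side is strictly below $d_0$, so a different argument is needed there for the candidates.

Theorem 3 does not dominate all of the source paper's auxiliary finite estimates. At $d=d_0$, for example, its lower bound has coefficient $4(h+\sqrt h+1)\kappa_h$ on $\sqrt M$, which exceeds our $2h$. The ratio tends to one, and the difference does not enter Theorem 1 or 2.

**Classical estimation and information inequalities.** The estimator in Lemma 1, its risk, and the least favorable beta prior go back to Hodges & Lehmann (1950). Wolfowitz (1947) gave an information bound in terms of expected sample size, and Hodges & Lehmann (1951) applied it to minimax problems. The first branch of (9) is the square-root allocation rule of Neyman (1934).

The technique behind (8) is also classical. Its Cauchy–Schwarz step is the covariance inequality for Bayes risk (see Weinstein & Weinstein, 2014) with test function $n_i(p_i-\mathbb E[p_i\mid T])$. This function equals $-\partial_p[p(1-p)f]/f$, where $f$ is the posterior density. So (8) can be viewed as a sequential van Trees inequality with weight $p(1-p)$, in the tradition of Borovkov & Sakhanenko (1980), Bobrovsky et al. (1987), and Gill & Levit (1995). Conjugacy lets us prove it without differentiation or regularity conditions.

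**Adaptive Bernoulli sampling.** Hardwick & Stout (1996) study allocation between two Bernoulli populations under independent beta priors. Terbeche et al. (2005) give Bayes-risk lower bounds and first-order efficiency results for a difference of means. Medin et al. (2018) design stopping rules from the one-step decrease in beta posterior variance. Tao (2026) uses the same one-step identity in an exact minimax analysis of a common mean under a hard budget. These works do not concern a shared cache or the dependence of work on library size.

## B PROOFS FOR LAYOUTS AND GRAPHS

*Proof of Corollary 1.* Note that $L=\min_{k\ge1}(Mk+h^2/k)$. Each supported layout is itself a procedure with risk at most $d_0$, and its counts are fixed integers. With $k=\min_{i\ge1}x_i$, Lemma 2 gives $h/(h+x_0)\le k/(h+k)$. Hence $k\ge1$ and $x_0\ge h^2/k$, so the work is at least $L$.

Conversely, let $k$ attain $L$. Use the procedure of Lemma 1 with $s=Mk$ and $r=\lceil\bar h+\bar h^2/k\rceil$. Its layout is deterministic. By (5), its risk is at most $d_0[\bar h/(\bar h+k)+\bar h/r]\le d_0$. Its work is at most
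$$Mk+\bar h^2/k+\bar h+1\le(\bar h/h)^2L+\bar h+1.\qquad∎$$

*Proof of Corollary 2.* The upper bound uses the source paper's construction. Let $z$ attain $A$, and estimate each nonisolated $\mu_i$ by the mean of $\lceil z_i/d\rceil$ fresh scores, each from its own row. Every edge has mean squared error at most $d(z_i^{-1}+z_j^{-1})/4\le d$, and the cost is at most $A/d+C$.

For the lower bound, take a procedure with risk at most $d$ and hard reserve $w$. The derivation of (6)–(8) applies to every edge and every $a>0$. It shows that
$$z_i=\frac{d\,[\lambda(a+h)+\bar x_i]}{\lambda^2}$$
is feasible in the definition of $A$. Since $\lambda a=\lambda^2(a+1)$ and $\lambda\le1$,
$$w\ \ge\ \sum_ic_i\bar x_i\ \ge\ \lambda^2\big[A/d-(a+1)C\big]-hC.$$
Put $b=\sqrt{A/(dC)}\ge\sqrt2$ and choose $a=\sqrt2\,b-1\ge1$. The bracket equals $Cb(b-\sqrt2)\ge0$, and $\lambda^2\ge1-2/(a+1)=(b-\sqrt2)/b$. Therefore $w\ge C(b-\sqrt2)^2-hC$, as claimed. ∎
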